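# Elementary Proofs for Feasible-Set Reshaping in Optimization-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of both theorems of Wu, Liu, Hong, Jiang and Chai (2025), under their hypotheses. Convex quadratic constraints with nonvanishing gradients and a known feasible point are replaced by a polyhedron, whose fixed unit normals are in general position and satisfy a positive-spanning condition. The polyhedron is a nonempty subset of the original feasible set. It satisfies the linear independence constraint qualification (LICQ) wherever the number of active constraints does not exceed the input dimension. The associated quadratic-program (QP) controller obeys a norm bound and is Lipschitz in the data of the QP. The inclusion follows from one tangent half-space per constraint. The Lipschitz estimate, with an explicit constant, follows from one square linear system, without Lagrange multipliers or any sensitivity theorem.

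## 1. Introduction

A common way to enforce constraints in a control system is to project a nominal input onto a state-dependent set of admissible inputs (Ames et al., 2017). The resulting feedback law can fail to be Lipschitz when the constraint normals move and become linearly dependent (Mestres et al., 2025).

One remedy is to shrink the admissible set to a set of more regular shape. Wu et al. (2022, 2023) used polyhedra with fixed normals, and Agrawal et al. (2025) used a second-order cone constraint. Wu et al. (2025) extended the polyhedral construction to convex quadratic constraints and proved two theorems about it. The first, on feasibility and LICQ, is derived from two propositions on half-spaces. The second, on boundedness and Lipschitz continuity of the controller, rests on Theorem 3.1 of Hager (1979).

Sensitivity of QPs is a classical subject (Daniel, 1973). Hager (1979) assumes independent binding constraints and passes from estimates for a fixed binding set to a global estimate. Yen (1995) proved that projection onto a polyhedron with arbitrary fixed normals is Lipschitz in the right-hand side. The standard route to that fact uses the Karush–Kuhn–Tucker conditions, selects independent subsets of the active constraints, shows that the solution is piecewise affine, and joins the pieces along segments. See Bemporad et al. (2002) for this structure, and Cánovas et al. (2025) and Li et al. (2026) for recent work on the optimal constants.

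This paper proves both theorems of Wu et al. (2025), under the same assumptions and without any of these results.

- For the first theorem, we test a point only against the tangent half-spaces taken at that point. The positive-combination step is that of Wu et al. (2025). Their semi-infinite representation of the feasible set, their intermediate polyhedra and their selection of a square submatrix become unnecessary.
- The main simplification is in the second theorem. We compare two solutions directly. Either their difference is nearly orthogonal to $n_u$ normals, where $n_u$ is the input dimension, and is therefore small; or a small correction turns it into a direction along which the two solutions can be moved in opposite senses. Optimality then bounds the difference.

Moving two optimizers in opposite senses along a sign-compatible vector is an idea from the proximity theorems of Cook et al. (1986) and Granot and Skorin-Kapov (1990). The existence of a small correction could also be deduced from the error bound of Hoffman (1952). The ingredient that appears to be new is the dichotomy above, which produces the correction by linear algebra alone. It relies on the normals being in general position, as the reshaping construction already requires.

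**Preliminaries and Notations.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $[v]_i$ for the $i$-th entry of $v$, and $[A]_I$ for the rows of $A$ indexed by $I$. Vector inequalities are componentwise, and $\nabla$ is the gradient in the control variable. A constraint is *active* at a point where it holds with equality. LICQ holds at a feasible point if the gradients of the active constraints are linearly independent. A vector $e$ is a *feasible direction* at $u$ if $u+te$ is feasible for all small $t>0$.

## 2. Problem Formulation

Let a plant $\dot x=f(x,u)$ have its state in a region $\mathcal X\subseteq\mathbb R^{n_x}$, and let its admissible inputs be

$$
\begin{aligned}
\mathcal U(x)&=\{u\in\mathbb R^{n_u}: g_j(x,u)\le 0,\ j=1,\dots,n_c\},\\
g_j(x,u)&=\tfrac12u^TP_j(x)u+q_j^T(x)u+r_j(x),
\end{aligned}
\tag{1}
$$

where each $P_j(x)$ is positive semidefinite. Neither the dynamics nor any regularity in $x$ will be needed.

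**Assumption 1.** A point $u_s(x)\in\mathcal U(x)$ is given for every $x\in\mathcal X$, and $\nabla g_j(x,u)\ne0$ for all $j$, $x\in\mathcal X$ and $u\in\mathbb R^{n_u}$.

The task is to verify that the polyhedron $\mathcal U_L(x)$ constructed by Wu et al. (2025) can replace $\mathcal U(x)$, in the following sense:

- it is a nonempty subset of $\mathcal U(x)$, and satisfies LICQ wherever at most $n_u$ constraints are active;
- the projection of a nominal input $u_c$ onto it is bounded in terms of $u_s(x)$ and $u_c$, and is Lipschitz in the data of the projection problem.

## 3. The Reshaped Feasible Set and Its Properties

This section recalls the construction of Wu et al. (2025) and states the two theorems.

### 3.1 The Constant Matrix $A_L$

Fix $0<c_A<1$. Let $A_L\in\mathbb R^{n_l\times n_u}$ have rows $l_1^T,\dots,l_{n_l}^T$ such that:

**(a)** $|l_i|=1$ for every $i$;

**(b)** every choice of $n_u$ rows is linearly independent;

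**(c)** for every unit vector $a\in\mathbb R^{n_u}$, the set $\mathcal L(a)=\{l_i: l_i^Ta\ge c_A\}$ has at least $n_u$ elements, and $a$ is a nonnegative combination of them.

In particular, $n_l\ge n_u$. Such matrices are constructed in Wu et al. (2022, 2023).

### 3.2 The Reshaped Feasible Set

For $j=1,\dots,n_c$ and $\nu\in\mathbb R^{n_u}$, set

$$
a_{j,\nu}(x)=\frac{\nabla g_j(x,\nu)}{|\nabla g_j(x,\nu)|},\qquad
b_{j,\nu}(x)=a_{j,\nu}^T(x)\,(\nu-u_s(x))-\frac{g_j(x,\nu)}{|\nabla g_j(x,\nu)|}.
\tag{2}
$$

Fix $k_\phi>0$. Written by components, the reshaping function is

$$
\phi_i(b,a)=b\max\{c_A,\ l_i^Ta\}+k_\phi\max\{c_A-l_i^Ta,\ 0\}.
\tag{3}
$$

The reshaped feasible set is defined by

$$
\mathcal U_L(x)=\{u\in\mathbb R^{n_u}: A_L(u-u_s(x))\le b_L(x)\},
\tag{4}
$$

$$
[b_L(x)]_i=\min_{j=1,\dots,n_c}\ \inf_{\nu\in\mathbb R^{n_u}}\phi_i\big(b_{j,\nu}(x),a_{j,\nu}(x)\big).
\tag{5}
$$

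The first result is Theorem 1 of Wu et al. (2025).

**Theorem 1.** *Let Assumption 1 and conditions (a)–(c) hold. For every $x\in\mathcal X$, the sets (1) and (4) have the following properties.*

- ***Feasibility and constraint satisfaction:*** *$u_s(x)\in\mathcal U_L(x)\subseteq\mathcal U(x)$.*
- ***LICQ:*** *If at most $n_u$ of the constraints in (4) are active at $u_*\in\mathcal U_L(x)$, then LICQ holds at $u_*$.*

Appendix A.1 contains the proof.

### 3.3 The QP-Based Controller

By Theorem 1, the closed convex set $\mathcal U_L(x)$ is nonempty. The cost $|u-u_c|^2$ is coercive and strictly convex, so the controller

$$
\rho_L(x,u_c)=\operatorname*{argmin}_{u\in\mathcal U_L(x)}|u-u_c|^2
\tag{6}
$$

is well defined. By (b), so is the constant

$$
\kappa=\sqrt{n_u}\ \max_I\big|[A_L]_I^{-1}\big|,
\tag{7}
$$

where $I$ ranges over all sets of $n_u$ row indices.

The second result is Theorem 2 of Wu et al. (2025), with a slightly sharper upper bound and an explicit Lipschitz constant.

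**Theorem 2.** *Let Assumption 1 and conditions (a)–(c) hold. The controller (6) has the following properties.*

- ***An upper bound:*** *For all $x\in\mathcal X$ and $u_c\in\mathbb R^{n_u}$,*

$$
|\rho_L(x,u_c)|\le\sqrt{|u_s(x)|^2+|u_c|^2}\le|u_s(x)|+|u_c|.
\tag{8}
$$

- ***Lipschitz continuity:*** *With $L=\kappa^2$, for all $x_1,x_2\in\mathcal X$ and $u_{c1},u_{c2}\in\mathbb R^{n_u}$,*

$$
\begin{aligned}
|\rho_L(x_1,u_{c1})-\rho_L(x_2,u_{c2})|\le L\big(&|u_s(x_1)-u_s(x_2)|+|u_{c1}-u_{c2}|\\
&+|b_L(x_1)-b_L(x_2)|\big).
\end{aligned}
\tag{9}
$$

Appendix A.2 contains the proof. In particular, $\rho_L$ is Lipschitz in the state on any set where $u_s$ and $b_L$ are.

**Remark 1.** The proofs apply unchanged to any constraints $g_j(x,\cdot)$ that are convex and differentiable. The gradient condition in Assumption 1, which excludes constraints such as $|u|^2\le1$, can also be relaxed. Restrict (5) to the pairs $(j,\nu)$ with $\nabla g_j(x,\nu)\neq0$, and assume that there is such a pair for each $x$. The only new case in Appendix A.1 is $\nabla g_j(x,u)=0$, where convexity gives $g_j(x,u)\le g_j(x,u_s(x))\le0$.

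## 4. Examples

The first example evaluates the constant in Theorem 2.

**Example 1.** Let $n_u=2$, let $n_l\ge5$ be odd, and take

$$
l_i=\big(\cos(2\pi i/n_l),\ \sin(2\pi i/n_l)\big)^T,\qquad c_A=\cos(2\pi/n_l).
$$

No two of these unit vectors are parallel, and every unit vector lies between two consecutive ones. Hence (a)–(c) hold. The Gram matrix of two distinct rows has eigenvalues $1\pm|l_i^Tl_k|$, and the largest value of $|l_i^Tl_k|$ is $\cos(\pi/n_l)$. Therefore

$$
L=\frac{2}{1-\cos(\pi/n_l)}.
$$

For the seven-row matrix used by Wu et al. (2025), this gives $L\approx20.2$. No claim is made that this constant is optimal.

The second example shows why the LICQ property in Theorem 1 does not by itself cover all solutions of the QP.

**Example 2.** Fix a unit vector $a$, and let $g_1=a^Tu$, $g_2=-a^Tu$ and $u_s=0$. Then $a_{j,\nu}=\pm a$ and $b_{j,\nu}=0$, so $[b_L]_i=0$ whenever $l_i\in\mathcal L(a)\cup\mathcal L(-a)$. These two sets are disjoint. By (c), at least $2n_u$ constraints are active at the solution $\rho_L(x,0)=0$, and LICQ fails there. An argument that requires independent binding constraints needs a further reduction at such points. The proof in Appendix A.2 does not, because it never restricts the number of active constraints.

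## 5. Conclusion

Both theorems of Wu et al. (2025) have been proved from the definitions, under their original hypotheses. Constraint satisfaction comes from one tangent half-space per constraint and condition (c). The Lipschitz estimate comes from one square linear system and condition (b), and its constant depends only on $A_L$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix $x$ and drop it from the notation.

**Feasibility and constraint satisfaction.** By convexity and (2),

$$
0\ge g_j(u_s)\ge g_j(\nu)+\nabla g_j(\nu)^T(u_s-\nu)=-|\nabla g_j(\nu)|\,b_{j,\nu}.
$$

Thus every $b_{j,\nu}$ is nonnegative. By (3) and (5), $b_L\ge0$, which says that $u_s\in\mathcal U_L$.

Now let $u\in\mathcal U_L$ and fix $j$. Choose $\nu=u$, and write $a=a_{j,u}$, $b=b_{j,u}$ and $y=u-u_s-ba$. For $l_i\in\mathcal L(a)$ we have $\phi_i(b,a)=b\,l_i^Ta$, so (4) and (5) give $l_i^Ty\le0$. By (c), $a$ is a nonnegative combination of these $l_i$. Hence

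$$
0\ge a^Ty=a^T(u-u_s)-b=\frac{g_j(u)}{|\nabla g_j(u)|}.
$$

Since $j$ was arbitrary, $u\in\mathcal U$.

**LICQ.** The gradient of the $i$-th constraint in (4) is $l_i$. Any $n_u$ or fewer of these vectors are linearly independent by (b). ∎

### A.2 Proof of Theorem 2

If $e$ is a feasible direction at $u=\rho_L(x,u_c)$, then differentiating $|u+te-u_c|^2$ at $t=0$ gives

$$
(u-u_c)^Te\ge0.
\tag{A.1}
$$

Also, for any vectors $y,p,q$,

$$
(y-p)^T(y-q)\le0\quad\Longrightarrow\quad|y|^2\le|p|^2+|q|^2,
\tag{A.2}
$$

because $|y|^2+|y-p-q|^2=|p|^2+|q|^2+2(y-p)^T(y-q)$.

**An upper bound.** The set $\mathcal U_L(x)$ is convex and contains $u_s(x)$, so $u_s(x)-u$ is a feasible direction at $u=\rho_L(x,u_c)$. By (A.1), $(u-u_c)^T(u-u_s(x))\le0$. Now (A.2) gives (8).

**Lipschitz continuity.** By (7), for every set $I$ of $n_u$ indices and every vector $y$,

$$
|y|\le\kappa\max_{i\in I}|l_i^Ty|.
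\tag{A.3}
$$

Together with (a), this shows that $\kappa\ge1$.

For $k=1,2$, let $u_k=\rho_L(x_k,u_{ck})$ and $\beta_k=A_Lu_s(x_k)+b_L(x_k)$, so that $\mathcal U_L(x_k)=\{u:A_Lu\le\beta_k\}$. Put

$$
d=u_1-u_2,\qquad c=u_{c1}-u_{c2},\qquad w_i=[\beta_1-\beta_2]_i,
$$

$$
\delta=|u_s(x_1)-u_s(x_2)|+|b_L(x_1)-b_L(x_2)|.
$$

Then $|w_i|\le\delta$ by (a). Since each $u_k$ is feasible for its own problem,

$$
\begin{aligned}
l_i^Td-w_i&\ge0\quad\text{if constraint } i \text{ is active at } u_1,\\
l_i^Td-w_i&\le0\quad\text{if constraint } i \text{ is active at } u_2.
\end{aligned}
\tag{A.4}
$$

Consider the index set $J=\{i:|l_i^Td|\le\kappa\delta\}$.

*Case 1: $J$ has at least $n_u$ elements.* Then (A.3) gives $|d|\le\kappa^2\delta$.

*Case 2: $J$ has fewer than $n_u$ elements.* Enlarge $J$ to a set $I$ of $n_u$ indices. By (b), there is a vector $z$ with

$$
l_i^Tz=w_i\qquad(i\in I),
$$

and $|z|\le\kappa\delta$ by (A.3).

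For every $i$, the numbers $l_i^T(d-z)$ and $l_i^Td-w_i$ have the same sign. Indeed, for $i\in J$ they are equal. For $i\notin J$, each differs from $l_i^Td$ by at most $\kappa\delta<|l_i^Td|$, so each has the sign of $l_i^Td$.

By (A.4), therefore, $l_i^T(z-d)\le0$ for the constraints active at $u_1$, and $l_i^T(d-z)\le0$ for those active at $u_2$. Inactive constraints remain satisfied under small steps. So $z-d$ is a feasible direction at $u_1$, and $d-z$ is a feasible direction at $u_2$. Adding the two instances of (A.1) yields

$$
(d-c)^T(d-z)\le0.
$$

By (A.2), $|d|\le|c|+|z|\le|c|+\kappa\delta$.

In both cases $|d|\le|c|+\kappa^2\delta\le\kappa^2(|c|+\delta)$, which is (9). ∎
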